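# Exponential is the Limit: The Largest Gap between Probabilistic and Exact Margin Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much smaller probabilistic margin complexity can be than exact margin complexity. Among hypothesis classes with probabilistic margin complexity at most $R$ at error $\varepsilon$, the largest exact margin complexity is $R^{\Theta(1)}(1-2\varepsilon)^{-\Theta(R)}$, uniformly over $\varepsilon\in(0,1/2)$. This gives a tight answer to a question of Kamath, Montasser and Srebro. The main step is a general construction that turns any finite partial class into a total one. It increases probabilistic margin complexity by at most a constant factor and decreases exact margin complexity at most polynomially.

## 1 Introduction

A standard way to argue that kernel methods cannot learn a hypothesis class is to show that its *margin complexity* $\mathsf{mc}$ is large. This means that under every bounded feature map, some hypothesis needs a predictor of large norm (Ben-David et al., 2002; Linial and Shraibman, 2009). Kamath, Montasser and Srebro (2020) pointed out that this argument demands too much of the learner, who may draw the feature map at random and may err on an $\varepsilon$ fraction of the data. They introduced *probabilistic margin complexity* $\mathsf{mc}_\varepsilon$, which allows both, and showed that it bounds the sample complexity of kernel learning. How misleading, then, can a lower bound on $\mathsf{mc}$ be? When the feature map may depend on the input distribution, they showed that the gap is unbounded. For distribution-independent feature maps they asked whether there is any large gap (their Section 2.4).

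Wunderlich (2026, Corollary 4.8) obtained a separation for finite classes through the connection between $\mathsf{mc}_\varepsilon$ and the communication class $\mathsf{BP}\cdot\mathsf{PP}$. In that setting, Toda's theorem and the discrepancy bound of Buhrman et al. (2007) give classes on $n$-bit inputs with $\mathsf{mc}_\varepsilon\le 2^{\mathrm{polylog}\,n}$ and $\mathsf{mc}\ge 2^{\Omega(n^{1/3})}$. If $R$ denotes the first bound, the second is $\exp(R^{o(1)})$. To our knowledge, neither a gap exponential in $R$ for total classes nor the correct dependence on $\varepsilon$ was known.

In this paper we determine the largest possible gap, up to constant factors in the exponent (Theorems 1 and 2). For all sufficiently large $R$ and all $\varepsilon\in(0,1/2)$,
$$
\log\ \sup\{\mathsf{mc}(\mathcal H):\ \mathsf{mc}_\varepsilon(\mathcal H)\le R\}\;=\;\Theta\Big(\log R+R\log\frac1{1-2\varepsilon}\Big).
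$$
For constant $\varepsilon$ the answer is $2^{\Theta(R)}$, and it is attained on inputs of $R^{O(1)}$ bits. The two measures are polynomially related for all classes precisely when $\varepsilon=O((\log R)/R)$.

The difficulty lies in making the class *total*. If hypotheses may be undefined at some points, an exponential gap follows by composing with a gapped majority, in the spirit of Klauck (2011) and Bouland et al. (2017). Partial classes are also how Chornomaz et al. (2025) separated probabilistic from exact dimension complexity. One cannot in general just fill in the undefined values, since doing so can raise margin complexity from constant to unbounded (Blondal et al., 2025). Cheat sheets (Aaronson et al., 2016; Anshu et al., 2016) make a problem total by solving several copies of it and then checking a certificate. That is too expensive here: we can afford only a constant factor in the norm, which corresponds to a constant number of additional bits of communication.

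Our solution (Theorem 3) applies to every finite partial class. We split between the hypothesis and the input a witness that the hypothesis is defined at that input. A predictor of constant norm can verify the witness. However, the witness is randomized so that it is of little use for predicting the label. We first treat the separation (Section 2), then this construction (Section 3), and then the consequences for learning (Section 4).

**Notations.** A *partial class* is an indexed family of functions $h:\mathcal X\to\{1,-1,*\}$. Its *promise* is $\Pi=\{(h,x):h(x)\ne *\}$, which we assume nonempty. The class is *total* if $*$ never occurs. An *embedding* is a map $\varphi$ from $\mathcal X$ to the unit ball of a real Hilbert space. For a complex matrix $S$, possibly specified only on $\Pi$, we write $\|S\|_\infty$ for the largest modulus of an entry. We write $\gamma_2(S)$ for the least value of $\max_x\|v_x\|\cdot\max_h\|u_h\|$ such that $S(h,x)=\langle v_x,u_h\rangle$ on all specified entries. This is a norm. The real part of $S$ has a factorization by real vectors of the same lengths. We put $\lambda(\varepsilon):=\ln\frac1{1-2\varepsilon}$. The letters $c,C$ denote positive absolute constants, which we do not optimize.

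## 2 Margin Complexity & its Probabilistic Variant

We use the definitions of Kamath et al. (2020), stated with infima and extended to partial classes.

**Definition 1.** The *margin complexity* $\mathsf{mc}(\mathcal H)$ is the infimum of all $R$ for which there are an embedding $\varphi$ and vectors $\|w(h)\|\le R$ with $h(x)\langle w(h),\varphi(x)\rangle\ge1$ for all $(h,x)\in\Pi$.

**Definition 2.** The *probabilistic margin complexity* $\mathsf{mc}_\varepsilon(\mathcal H)$ is the infimum of all $R$ for which there is a distribution $\mathcal P$ over embeddings such that
$$
\mathop{\mathbb E}_{\varphi\sim\mathcal P}\ \inf_{\|w\|\le R}\ \Pr_{x\sim\mathcal D}\big[h(x)\langle w,\varphi(x)\rangle\le1\big]\le\varepsilon
$$
for every $h\in\mathcal H$ and every distribution $\mathcal D$ on the points where $h$ is defined. Replacing the probability by the expected hinge loss $\max\{0,1-h(x)\langle w,\varphi(x)\rangle\}$ defines $\mathsf{mc}^{\mathrm{hinge}}_\varepsilon(\mathcal H)$.

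Note that $1\le \mathsf{mc}_\varepsilon\le\mathsf{mc}$ for $\varepsilon<1/2$.

### 2.1 The Gap is at most Exponential

**Theorem 1 (Upper Bound).** *For every total or partial class $\mathcal H$ and every $\varepsilon\in(0,1/2)$, if $\mathsf{mc}_\varepsilon(\mathcal H)\le R$ then*
$$
\mathsf{mc}(\mathcal H)\le C R\,(1-2\varepsilon)^{-CR}.
$$

In particular there is no "infinite" separation, and for $\varepsilon\le1/R$ we have $\mathsf{mc}(\mathcal H)=O(R)$.

The proof is in Appendix A. Simply averaging the random embeddings fails, because a correct score may be close to $1$ while a wrong score may be close to $-R$. We therefore first pass the scores through a bounded sigmoid, realized by a power series kernel. This device is due to Shalev-Shwartz et al. (2011); see also Birnbaum and Shalev-Shwartz (2012).

### 2.2 Total Classes Attain the Bound

**Theorem 2 (Optimal Gap).** *For every $R\ge C$ and every $\varepsilon\in(0,1/2)$ there is a finite total class $\mathcal H\subseteq\{1,-1\}^{\mathcal X}$ with*
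$$
\mathsf{mc}_\varepsilon(\mathcal H)\le R\qquad\text{and}\qquad \mathsf{mc}(\mathcal H)\ge R^{c}\,(1-2\varepsilon)^{-cR}.
$$
*For each fixed $\varepsilon$ we can take $\log(|\mathcal H||\mathcal X|)\le R^{O(1)}$.*

The starting point is a partial class. Inputs $x$ and hypothesis indices $y$ are matrices in $\{1,-1\}^{p\times q}$, with rows $x_i$ and $y_i$. For $b\in\{1,-1\}$ we set
$$
h_y(x)=b\quad\text{if}\quad b\,\frac{\langle x_i,y_i\rangle}{q}>\frac1R\ \text{ for at least }(1-\varepsilon)p\text{ rows }i. \tag{1}
$$
If neither sign qualifies, $h_y(x)=*$.

**Lemma 1 (Gap for Partial Classes).** *For $R\ge8$ and $\varepsilon\in(0,1/2)$ there are $p,q$ such that the class $\mathcal A$ defined by (1) satisfies*
$$
\mathsf{mc}_\varepsilon(\mathcal A)\le R\qquad\text{and}\qquad \mathsf{mc}(\mathcal A)\ge 2^{\lfloor R\lambda(\varepsilon)/24\rfloor-1}.
$$
*For fixed $\varepsilon$ we can take $p=O(R)$ and $q=O(R^3)$.*

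The random embedding reads one random row. For the lower bound we draw the row correlations from a distribution that is mostly positive but whose odd moments are all tiny. Daniely et al. (2014) used polynomial inequalities in a related way to limit kernel methods in agnostic learning. Appendix B proves the lemma and derives Theorem 2 from it and the result of the next section.

## 3 From Partial Classes to Total Classes

**Theorem 3 (Totalization).** *For every finite partial class $\mathcal A$ there is a finite total class $\mathcal H$ such that*
$$
\mathsf{mc}_\varepsilon(\mathcal H)\le 60\,\mathsf{mc}_\varepsilon(\mathcal A)\ \text{ for all }\varepsilon\in(0,1/2),\qquad\text{and}\qquad \mathsf{mc}(\mathcal H)\ge\tfrac12\,\mathsf{mc}(\mathcal A)^{c}.
$$
*Suppose the hypotheses and points of $\mathcal A$ are $n$-bit strings, and its promise is decided by a circuit of fan-in two and depth $\Delta$. Then those of $\mathcal H$ can be written with $n+2^{O(\Delta)}$ bits.*

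The constants in the two inequalities do not depend on how complicated the promise is.

### 3.1 Hidden Witnesses

Fix a finite abelian group $\Gamma$. For each $(h,x)$ in the promise $\Pi$ of $\mathcal A$, let $\mu_{h,x}$ be a distribution on $\Gamma$, which we think of as a random witness. Every character $\chi$ of $\Gamma$ defines a matrix on $\Pi$,
$$
\beta_\chi(h,x):=\mathop{\mathbb E}_{W\sim\mu_{h,x}}\chi(W).
$$

**Definition 3.** Let $\mathcal B$ be a class with hypotheses indexed by $\mathcal A\times\Gamma$ and with domain $\mathcal X\times\Gamma$. It is a *$\kappa$-hiding extension* of $\mathcal A$ if there are distributions $\mu_{h,x}$ such that:

1. hypothesis $(h,\zeta)$ takes the value $h(x)$ at $(x,\zeta+W)$, for all $(h,x)\in\Pi$, $\zeta\in\Gamma$ and $W$ in the support of $\mu_{h,x}$;
2. $\gamma_2(\beta_\chi)\le\|\beta_\chi\|_\infty^{-\kappa}$ for every character $\chi$ with $\beta_\chi\neq0$.

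The second condition says that each Fourier coefficient of the witness is either tiny, or was already computable with small norm without the witness.

**Lemma 2.** *If $\mathcal B$ is a $\kappa$-hiding extension of $\mathcal A$, then $\mathsf{mc}(\mathcal A)\le(2\,\mathsf{mc}(\mathcal B))^{\kappa+1}$.*

### 3.2 Removing the Promise

We extend the class twice. The first extension simplifies the promise and is needed only to control the size of the domain. A *rectangle* is a product of a set of hypotheses and a set of points.

**Lemma 3.** *Suppose the promise of $\mathcal A$ is decided in depth $\Delta$. Then $\mathcal A$ has a $C$-hiding extension $\mathcal B$ with $\log|\Gamma|\le2^{O(\Delta)}$ whose undefined entries form a union of $2^{O(\Delta)}$ rectangles. Moreover $\mathsf{mc}_\varepsilon(\mathcal B)\le\mathsf{mc}_\varepsilon(\mathcal A)$ for all $\varepsilon$.*

This lemma adapts the randomized tableau of Kilian (1988). Goyal et al. (2016) used the related idea of hiding a computation from communication protocols by hiding it from linear tests. The second extension is the main step.

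**Lemma 4.** *Suppose the undefined entries of $\mathcal A$ form a union of $N\ge1$ rectangles. Then $\mathcal A$ has a total $C$-hiding extension $\mathcal H$ with $\log|\Gamma|=O(N^2)$ and $\mathsf{mc}_\varepsilon(\mathcal H)\le60\,\mathsf{mc}_\varepsilon(\mathcal A)$ for all $\varepsilon\in(0,1/2)$.*

The witness is a rank-one matrix $vv^\top$ over $\mathbb F_3$. As in the proof system of Arora et al. (1998), any number of quadratic equations in $v$ become linear equations in this matrix. Having rank one can be tested at constant cost (cf. Sherstov and Storozhenko, 2024).

The danger is that the matrix exposes *every* quadratic function of $v$, which could reveal the label. To prevent this, each bit being checked is itself a quadratic function of a small random block of $v$. We show that a quadratic function either couples the blocks through high rank, in which case its bias is tiny, or through low rank, in which case its bias has small $\gamma_2$ norm.

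Theorem 3 follows by applying Lemma 3, then Lemma 4, and then Lemma 2 to each extension. The three lemmas are proved in Appendix C.

## 4 Consequences for Kernel Learning

### 4.1 Margin Loss versus Hinge Loss

Kamath et al. (2020, Section 3.2) showed that minimizing the empirical margin loss over a suitable random kernel reaches error $2\varepsilon$ with $O(\mathsf{mc}_\varepsilon^2/\varepsilon^2)$ samples. In practice one minimizes a convex surrogate. For the hinge loss, neither randomness nor approximation helps by more than a constant factor.

**Proposition 1.** *For every class and every $\varepsilon<1$, we have $(1-\varepsilon)\,\mathsf{mc}\le\mathsf{mc}_\varepsilon^{\mathrm{hinge}}\le\mathsf{mc}$.*

The short proof is in Appendix A. Together with Theorem 2 it gives the following.

**Corollary 1.** *Fix $\varepsilon\in(0,1/4)$. For all large $R$ there is a total class that is learnable to error $2\varepsilon$ under every distribution, from $O(R^2)$ samples, by minimizing the margin loss over a random kernel. Yet $\mathsf{mc}^{\mathrm{hinge}}_{0.99}\ge2^{\Omega(R)}$ for this class.*

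So passing to the hinge loss can increase the required norm exponentially, even with noiseless labels and a free choice of kernel. By Theorem 1, it cannot increase it by more.

### 4.2 The Cost of Reducing the Error

One might hope that, as with repeated trials, reducing the error to $\varepsilon$ costs only a factor polylogarithmic in $1/\varepsilon$. Our two theorems together rule this out.

**Corollary 2.** *For all large $R$ there is a total class with $\mathsf{mc}_{1/3}\le R$ and $\mathsf{mc}_\varepsilon\ge c\min\{R/\varepsilon,\,2^{cR}\}$ for every $\varepsilon\in(0,1/3]$.*

*Proof.* Take the class of Theorem 2 at error $1/3$, and let $R'=\mathsf{mc}_\varepsilon$. Since $\lambda(\varepsilon)\le4\varepsilon$, Theorem 1 gives $3^{cR}\le CR'\cdot e^{4C\varepsilon R'}$. One of the two factors on the right is at least $3^{cR/2}$. ∎

**Open Questions.** Is the gap $2^{\Theta(R)}$ still attained if the approximate embedding must be deterministic? Can Theorem 3 be made lossless, with $\mathsf{mc}(\mathcal H)\ge c\,\mathsf{mc}(\mathcal A)$? Can it also preserve lower bounds on $\mathsf{mc}_\varepsilon$?

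## 5 Summary

We showed that distribution-independent probabilistic margin complexity $R$ at error $\varepsilon$ implies exact margin complexity at most $CR(1-2\varepsilon)^{-CR}$. We also showed that total classes attain this bound up to constants in the exponent, at every error level. Thus a lower bound of $M$ on exact margin complexity certifies a lower bound of order $\log M$ on the probabilistic variant at constant error, and in general nothing more. The examples come from a general reduction, which transfers any superpolynomial separation between the two measures from finite partial classes to total ones.

## Appendix A. Upper Bound: Proofs of Theorem 1 and Proposition 1

**Lemma 5.** *Let $\psi$ be a random embedding and let $\gamma>0$. Suppose that $\mathbb E_\psi\|\mathbb E_{x\sim\mathcal D}\,h(x)\psi(x)\|\ge\gamma$ for every $h\in\mathcal H$ and every finitely supported $\mathcal D$ on which $h$ is defined. Then $\mathsf{mc}(\mathcal H)\le1/\gamma$.*

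*Proof.* Let $\Psi$ be a feature map of the kernel $\mathbb E_\psi\langle\psi(x),\psi(x')\rangle$. It is an embedding, and
$$
\|\mathbb E_{\mathcal D}\,h(x)\Psi(x)\|^2=\mathbb E_\psi\|\mathbb E_{\mathcal D}\,h(x)\psi(x)\|^2\ge\gamma^2.
$$
Hence the point $u$ of least norm in the closed convex hull of $\{h(x)\Psi(x):h(x)\neq *\}$ has $\|u\|\ge\gamma$. Every point of this hull has inner product at least $\|u\|^2$ with $u$. Take $w(h)=u/\|u\|^2$. ∎

**Proof of Proposition 1.** The upper bound is immediate. The hinge loss of any $w$ with $\|w\|\le R$ is at least $1-R\|\mathbb E_{\mathcal D}h(x)\varphi(x)\|$. So for every $R>\mathsf{mc}_\varepsilon^{\mathrm{hinge}}$, Lemma 5 applies with $\gamma=(1-\varepsilon)/R$. ∎

**Proof of Theorem 1.** By continuity of the bound, we may assume that some $\mathcal P$ satisfies Definition 2 with radius $R\ge1$.

Let $f(t)=\sum_i a_it^i$ be a nonzero odd nondecreasing function on $[-1,1]$ with $\|f\|_1:=\sum_i|a_i|<\infty$. For $\varphi\sim\mathcal P$ and $\|w\|\le R$, define
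$$
\psi(x)=\bigoplus_i\sqrt{\frac{|a_i|}{\|f\|_1}}\;\varphi(x)^{\otimes i},\qquad
\widetilde w=\bigoplus_i\operatorname{sign}(a_i)\sqrt{|a_i|\,\|f\|_1}\;(w/R)^{\otimes i}.
$$
Then $\psi$ is an embedding, $\|\widetilde w\|\le\|f\|_1$, and $\langle\widetilde w,\psi(x)\rangle=f(\langle w,\varphi(x)\rangle/R)$.

The quantity $h(x)\langle\widetilde w,\psi(x)\rangle$ is at least $f(1/R)$ wherever $w$ has no margin error, and at least $-f(1)$ elsewhere. Optimize over $w$, average over $\varphi$, and apply Lemma 5. Whenever the denominator is positive, we get
$$
\mathsf{mc}(\mathcal H)\le\frac{\|f\|_1}{(1-\varepsilon)f(1/R)-\varepsilon f(1)}. \tag{2}
$$
We use $f(t)=\int_0^{bt}(\sin u/u)^{2j}\,du$, for which
$$
\|f\|_1\le\int_0^b(\sinh u/u)^{2j}\,du\le b\,e^{2jb}.
$$
Note also that $(\sin u/u)^2\ge0.7$ on $[0,1]$.

*Case $\varepsilon\le1/10$.* Take $j=1$ and $b=\max\{1,10\varepsilon R\}\le R$. Then $f(1/R)\ge0.7b/R$, $f(1)\le\pi/2$ and $\varepsilon\le b/(10R)$. The denominator in (2) is therefore at least $b/(3R)$, and
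$$
\mathsf{mc}(\mathcal H)\le3Re^{2b}\le3e^2R\,e^{20\varepsilon R}.
$$
This suffices because $\lambda(\varepsilon)\ge2\varepsilon$.

*Case $\varepsilon>1/10$.* Take $b=2R$ and $j=\lceil\log_2\frac2{1-2\varepsilon}\rceil=O(\lambda(\varepsilon))$. Then $f(1/R)\ge2^{-j}$, and
$$
f(1)-f(1/R)\le\int_2^\infty u^{-2j}\,du\le2\cdot4^{-j}.
$$
The denominator in (2) is at least $(1-2\varepsilon)2^{-j}-4^{-j}\ge4^{-j}$. Thus $\mathsf{mc}(\mathcal H)\le2R\,4^je^{4jR}\le 2R\,e^{CR\lambda(\varepsilon)}$. ∎

## Appendix B. Optimal Gap: Proofs of Lemma 1 and Theorem 2

**Proof of Lemma 1.** For the upper bound, choose a uniformly random row $i$ and put $\varphi(x)=x_i/\sqrt q$ and $w=Ry_i/\sqrt q$. By (1), every defined entry has a margin error with probability at most $\varepsilon$.

For the lower bound, let $d=\lfloor R\lambda(\varepsilon)/24\rfloor$ and $\delta=2^{-(d+1)}$.

*Step 1: a mostly positive distribution with small odd moments.* Let $I=[2/R,1/2]$, and let $a=4/R\le1/2$ be the ratio of its endpoints. Let $\gamma\in(0,1]$ be the least uniform error on $I$ with which an odd polynomial $P$ of degree at most $d$ approximates the constant $1$.

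For an optimal $P$, write $P(t)^2=Q(t^2)$, where $\deg Q\le d$. Then $|Q-(1+\gamma^2)|\le2\gamma$ on $[a^2/4,1/4]$, whereas $Q(0)=0$. Among polynomials of degree at most $d$ bounded by $1$ on $[-1,1]$, the Chebyshev polynomial $T_d$ has the largest modulus at every real point outside that interval. Rescaling gives
$$
\cosh\Big(\ln\frac1\gamma\Big)=\frac{1+\gamma^2}{2\gamma}\le T_d\Big(\frac{1+a^2}{1-a^2}\Big)=\cosh\Big(d\ln\frac{1+a}{1-a}\Big).
$$
Since $\ln\frac{1+a}{1-a}\le3a$, we obtain $\gamma\ge e^{-12d/R}\ge\sqrt{1-2\varepsilon}$.

By duality for uniform approximation, there is a signed measure $\sigma$ on $I$ of total variation $1$ that annihilates the odd polynomials of degree at most $d$ and has $\sigma(I)=\gamma$. Let $\nu$ be the probability distribution consisting of the positive part of $\sigma$ on $I$ and the negative part reflected to $-I$. Then
$$
\nu(-I)=\frac{1-\gamma}2\le\varepsilon':=\frac{1-\sqrt{1-2\varepsilon}}2<\varepsilon .
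$$
The odd moments of $\nu$ equal those of $\sigma$, so they vanish up to order $d$. As $\nu$ is supported on $[-1/2,1/2]$, *every* odd moment of $\nu$ has modulus at most $\delta$.

*Step 2: the hard distribution.* Draw $\rho_1,\dots,\rho_p$ independently from $\nu$. Given these, let $Z\in\{1,-1\}^{p\times q}$ have independent entries, with mean $\rho_i$ in row $i$. Call $Z$ *good* if at least $(1-\varepsilon)p$ of its rows have average greater than $1/R$. By Hoeffding's inequality,
$$
\Pr[Z\text{ is not good}]\le e^{-2(\varepsilon-\varepsilon')^2p}+p\,e^{-q/(2R^2)}.
$$
Choose $p$ and $q$ to make this at most $\delta$. For fixed $\varepsilon$, it suffices to take $p=O(R)$ and $q=O(R^3)$. If $Z$ is good, then $h_y(y\circ Z)=1$ and $h_y(-y\circ Z)=-1$ for every $y$, where $\circ$ is the entrywise product.

*Step 3: the norm bound.* Let $\varphi$ and $w$ satisfy Definition 1 with radius $m$. For uniform $y$, put
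$$
J:=\tfrac12\,\mathbb E\,\langle w(y),\ \varphi(y\circ Z)-\varphi(-y\circ Z)\rangle .
$$
Step 2 gives $J\ge1-\delta-m\delta$. Expanding $w$ and $\varphi$ in the Fourier basis of the cube gives
$$
J=\sum_{|S|\text{ odd}}\mathbb E\Big[\prod_{e\in S}Z_e\Big]\,\langle\widehat w(S),\widehat\varphi(S)\rangle .
$$
Each expectation is a product of moments of $\nu$, one per row, and at least one of these moments is odd. By Cauchy–Schwarz and Parseval, $J\le m\delta$. Therefore $m\ge(1-\delta)/(2\delta)\ge2^{d-1}$. ∎

**Proof of Theorem 2.** Apply Lemma 1 with $R/60$ in place of $R$, and then Theorem 3. This gives a total class with $\mathsf{mc}_\varepsilon\le R$ and
$$
\ln\mathsf{mc}\ge cR\lambda(\varepsilon)-C.
$$
The promise in (1) is decided by two layers of counting and comparison with constants, hence in depth $O(\log pq)$. For fixed $\varepsilon$, the resulting descriptions thus have $R^{O(1)}$ bits.

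For very small $\varepsilon$ we use instead the class of all sign functions on $k^2$ points, where $k=\lfloor R\rfloor$. The standard basis shows that $\mathsf{mc}_\varepsilon\le\mathsf{mc}\le k$. Conversely, any exact representation of radius $m$ satisfies
$$
k^2\le\mathbb E_h\Big\langle w(h),\sum_xh(x)\varphi(x)\Big\rangle\le mk,
$$
so $\mathsf{mc}=k\ge R/2$.

For the better of the two classes, $\ln\mathsf{mc}$ is at least the average of the two bounds. Once $R$ exceeds an absolute constant, this is $\Omega(\ln R+R\lambda(\varepsilon))$. ∎

## Appendix C. Totalization: Proof of Theorem 3

### C.1 Averaging out the witness: Proof of Lemma 2

Let $\varphi$ and $w$ represent $\mathcal B$ as in Definition 1, with radius $m$. Complexify the Hilbert space and expand
$$
\varphi(x,\xi)=\sum_\chi\widehat\varphi(x,\chi)\chi(\xi),\qquad w(h,\zeta)=\sum_\chi\widehat w(h,\chi)\chi(\zeta).
$$
By Parseval, $\sum_\chi\|\widehat\varphi(x,\chi)\|^2\le1$ and $\sum_\chi\|\widehat w(h,\chi)\|^2\le m^2$. For $(h,x)\in\Pi$, take $\zeta$ uniform and $W\sim\mu_{h,x}$, and define
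$$
S(h,x):=\mathbb E\,\langle\varphi(x,\zeta+W),w(h,\zeta)\rangle=\sum_\chi\beta_\chi(h,x)\,\langle\widehat\varphi(x,\chi),\widehat w(h,\chi)\rangle .
$$
The first condition of Definition 3 gives $h(x)S(h,x)\ge1$.

By Cauchy–Schwarz, the characters with $\|\beta_\chi\|_\infty\le1/(2m)$ together contribute at most $1/2$ in modulus. Let $S'$ be the sum over the remaining characters. For each of them, the second condition of Definition 3 gives a factorization $\beta_\chi(h,x)=\langle v_{x,\chi},u_{h,\chi}\rangle$ with $\|v_{x,\chi}\|\le1$ and $\|u_{h,\chi}\|\le(2m)^\kappa$. Hence
$$
S'(h,x)=\Big\langle\bigoplus_\chi v_{x,\chi}\otimes\widehat\varphi(x,\chi),\ \bigoplus_\chi u_{h,\chi}\otimes\widehat w(h,\chi)\Big\rangle,
$$
and $\gamma_2(S')\le m(2m)^\kappa$. Since $h(x)\cdot2\operatorname{Re}S'(h,x)\ge1$ on $\Pi$, we conclude that $\mathsf{mc}(\mathcal A)\le(2m)^{\kappa+1}$. ∎

### C.2 Making the promise local: Proof of Lemma 3

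By the theorem of Barrington (1989), there are $L=2^{O(\Delta)}$ permutations $g_i=g_i(h,x)\in S_5$, each depending on a single bit of $(h,x)$, such that $g_1\cdots g_L=1$ if and only if $(h,x)\in\Pi$.

**The extension.** Let $E$ be the edge set of the grid $\{0,\dots,L\}^2$, directed rightwards and upwards, and let $\Gamma=\mathbb Z_{240}^E$. Assign the $120$ pairs $\{2j,2j+1\}\subset\mathbb Z_{240}$ to the $120$ elements of $S_5$. In this way each $W\in\Gamma$ labels every edge by a permutation. Call $W$ *valid* for $(h,x)$ if:

- the $i$-th bottom edge has label $g_i(h,x)$ for every $i$;
- all other boundary edges have label $1$;
- the two directed paths around each unit square have the same product.

In a valid labelling, all directed paths from $(0,0)$ to $(L,L)$ have the same product. Comparing the two boundary paths gives $g_1\cdots g_L=1$, so $(h,x)\in\Pi$.

In $\mathcal B$, hypothesis $(h,\zeta)$ takes the value $h(x)$ at $(x,\xi)$ if $\xi-\zeta$ is valid for $(h,x)$, and is undefined otherwise. Ignoring $\xi$ and $\zeta$ shows that $\mathsf{mc}_\varepsilon(\mathcal B)\le\mathsf{mc}_\varepsilon(\mathcal A)$. There are $O(L^2)$ validity conditions, each involving $O(1)$ symbols of $(h,\zeta)$ and of $(x,\xi)$. Each violating assignment to those symbols defines a rectangle. So the undefined entries form a union of $O(L^2)$ rectangles.

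**The witness.** Fix $(h,x)\in\Pi$ and let $G_i=g_1\cdots g_i$, so that $G_0=G_L=1$. Assign a permutation $\pi(u)$ to every vertex $u$ as follows. The bottom vertex $(i,0)$ gets $G_i$, the other boundary vertices get $1$, and interior vertices get independent uniform permutations. Label each edge $u\to u'$ by $\pi(u)^{-1}\pi(u')$. Independently for each edge, choose one of the two symbols for its label uniformly. The resulting $W$ is always valid, and we let $\mu_{h,x}$ be its law.

**Hiding.** Let $\chi$ be nontrivial on exactly $r$ edges. Conditioning on $\pi$ and averaging over the choice of symbols gives
$$
\|\beta_\chi\|_\infty\le\cos(\pi/240)^r .
$$

We claim that the joint law of the labels on these $r$ edges depends on at most $r$ of the $g_i$. This is trivial if $r\ge L$, so let $r<L$. Different connected components of the edge set have independent labels. A component with no bottom vertex does not depend on $(h,x)$.

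A component with a bottom vertex has no top vertex. If it has $r'$ edges, its horizontal projection is an interval $[i,j]$ with $j-i\le r'$. Each of its boundary vertices carries $G_l$ for some $l\in[i,j]$, where the left and right sides carry $G_0$ and $G_L$. Multiply all permutations in the component on the left by $G_i^{-1}$. This leaves the labels unchanged and keeps the interior permutations independent and uniform. The boundary permutations now depend only on $g_{i+1},\dots,g_j$, which proves the claim.

Thus $\beta_\chi$ is a function of at most $r$ bits of $(h,x)$, and it is bounded by $1$. Each assignment to these bits defines a rectangle, so $\gamma_2(\beta_\chi)\le2^r$. The two bounds give Definition 3 with an absolute constant $\kappa$. ∎

### C.3 Checking a local promise with constant norm: Proof of Lemma 4

By assumption there are bits $s_l(h),t_l(x)\in\{0,1\}$, for $l\in[N]$, such that
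$$
(h,x)\in\Pi\quad\Longleftrightarrow\quad s_l(h)\,t_l(x)=0\ \text{ for all }l .
$$
Let $\omega=e^{2\pi i/3}$.

**The extension.** We use $N$ *blocks* of $12$ coordinates. Each block has a left side and a right side, both indexed by $\mathbb Z_6$. Color each left–right pair $(u,u')$ within a block as follows:
$$
(0,0)\ \text{ if }u'-u\in\{0,1\},\qquad(1,0)\ \text{ if }u'-u\in\{2,3\},\qquad(0,1)\ \text{ if }u'-u\in\{4,5\}.
$$
Each color class is a cycle through all $12$ coordinates of the block.

Let $\Gamma$ be the additive group of symmetric $12N\times12N$ matrices over $\mathbb F_3$. Call $W\in\Gamma$ *valid* for $(h,x)$ if it has rank one and satisfies the following linear conditions in every block $l$:

- the $6\times6$ principal submatrix on each side is diagonal with trace $1$;
- the entries at pairs of color $(1,0)$ sum to $s_l(h)$;
- the entries at pairs of color $(0,1)$ sum to $t_l(x)$.

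A valid $W$ has the form $\pm vv^\top$. By the first condition, $v$ has exactly one nonzero coordinate on each side of each block. So only one left–right pair per block has a nonzero entry, which forces $s_l(h)t_l(x)=0$. Validity therefore implies $(h,x)\in\Pi$.

In $\mathcal H$, hypothesis $(h,\zeta)$ takes the value $h(x)$ at $(x,\xi)$ if $\xi-\zeta$ is valid for $(h,x)$, and the value $-1$ otherwise. This class is total.

**The upper bound.** Moving terms, the linear conditions on $\xi-\zeta$ say that a certain function of $(x,\xi)$ equals a certain function of $(h,\zeta)$. Their indicator matrix $\mathsf E$ thus has $\gamma_2(\mathsf E)\le1$. Next, for uniform vectors $a,b\in\mathbb F_3^{12N}$,
$$
\mathsf K:=3^{-\operatorname{rank}(\xi-\zeta)}=\mathbb E_{a,b}\ \omega^{a^\top\xi b}\,\omega^{-a^\top\zeta b},
$$
so $\gamma_2(\mathsf K)\le1$ as well. Set
$$
\mathsf T:=\tfrac32(1-3\mathsf K)+4(1-\mathsf E),\qquad\text{so that}\quad\gamma_2(\mathsf T)\le14 .
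$$
There are three cases.

- If $\xi-\zeta$ is valid, then $\mathsf T=0$.
- If it is invalid but satisfies the linear conditions, then it is nonzero and so has rank at least two. Hence $\mathsf T\ge1$.
- If it violates the linear conditions, then $\mathsf T\ge-3+4=1$.

Write $\mathsf T=\langle\psi(x,\xi),\tau(h,\zeta)\rangle$ with real vectors $\|\psi\|\le1$ and $\|\tau\|\le14$. Given a random embedding $\varphi$ for $\mathcal A$ and a predictor $\|w\|\le R$, where $R\geq 1$, use the embedding and predictor
$$
\frac1{\sqrt2}\big(\varphi(x),\ \psi(x,\xi)\big)\qquad\text{and}\qquad\sqrt2\,\big(w,\ -3R\,\tau(h,\zeta)\big).
$$
The new predictor has norm at most $\sqrt{2(1+42^2)}\,R<60R$, and its score is $\langle w,\varphi(x)\rangle-3R\,\mathsf T$. On invalid entries the score is at most $-2R<-1$, so there is no margin error. On valid entries it equals the original score.

Given $(h,\zeta)$ and a distribution on $\mathcal X\times\Gamma$, condition on the valid points, project to $\mathcal X$, and choose $w$ for the resulting distribution. If the valid points have no mass, take $w=0$. This proves $\mathsf{mc}_\varepsilon(\mathcal H)\le60\,\mathsf{mc}_\varepsilon(\mathcal A)$.

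**The witness.** Fix $(h,x)\in\Pi$. Independently in each block $l$, choose uniformly one of the $12$ pairs of color $(s_l(h),t_l(x))$. Let $v$ be the indicator vector of the $2N$ chosen coordinates. Then $vv^\top$ is valid, and we let $\mu_{h,x}$ be its law.

Each block of $v$ lies in the affine space in which both sides sum to $1$. Identify this space with $\mathbb F_3^{10}$, and write $z=(z_1,\dots,z_N)$ for $v$ in these coordinates. We will use the following fact:

> $(\ast)$ A nonconstant affine function on $\mathbb F_3^{10}$ is nonconstant on each color class.

Indeed, an affine function takes a value of the form $f(u)+f'(u')$ on the pair $(u,u')$. If this is constant along a spanning cycle, then $f$ and $f'$ are both constant, and the function is constant on the whole space.

Consequently, for a nonconstant affine function $\ell$ and each of the three colors,
$$
\Pr[\ell(z_l)=0]\le\tfrac{11}{12},\qquad\big|\mathbb E\,\omega^{\ell(z_l)}\big|\le\theta, \tag{3}
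$$
where $\theta<1$ is an absolute constant.

Now fix a character $\chi$ of $\Gamma$. We have $\chi(vv^\top)=\omega^{Q(z)}$, where $Q(z)$ is $z^\top Mz$ plus an affine function, and $M$ is symmetric. A *cut* is a partition of the blocks into two sets. Its *rank* is the rank of the submatrix of $M$ with rows in one set and columns in the other. Let $r$ be the largest rank of a cut; it does not depend on $(h,x)$. The next two claims give Definition 3 with an absolute constant $\kappa$, and so complete the proof.

**Claim 1.** $\|\beta_\chi\|_\infty\le e^{-cr}$.

*Proof.* We first note that $j$ affine equations with linearly independent linear parts hold simultaneously with probability at most $(11/12)^{j/10}$. After row reduction the equations have distinct last variables, and these lie in at least $j/10$ different blocks. Keep one equation for each such block, reveal the blocks in order, and apply (3).

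Fix $(h,x)\in\Pi$ and split $z=(z',z'')$ along a cut of rank $r$, so that
$$
Q(z)=Q'(z')+Q''(z'')+2z'^\top M_0z'',\qquad\operatorname{rank}M_0=r .
$$
Choose $k\ge r/10$ linearly independent columns of $M_0$ that lie in distinct blocks. Let $\tilde z'$ be an independent copy of $z'$. Let $Y$ be the number of chosen columns in which the row vector $(z'-\tilde z')^\top M_0$ is nonzero. By Cauchy–Schwarz, independence of the blocks, and (3),
$$
|\beta_\chi(h,x)|^2\le\mathbb E_{z',\tilde z'}\Big|\mathbb E_{z''}\,\omega^{2(z'-\tilde z')^\top M_0z''}\Big|\le\mathbb E\,\theta^{Y}.
$$
Mark each chosen column independently with probability $1-\theta$. Then $\mathbb E\,\theta^Y$ is the probability that the row vector vanishes in all marked columns. Given $\tilde z'$ and a set of $j$ marked columns, this event imposes $j$ independent equations on $z'$. Hence
$$
\mathbb E\,\theta^Y\le\Big(\theta+(1-\theta)(11/12)^{1/10}\Big)^{k}\le e^{-2cr}. \qquad∎
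$$

**Claim 2.** $\gamma_2(\beta_\chi)\le27^{\,r}$.

*Proof.* Call a matrix on $\Pi$ a *product* if it has the form $\prod_lf_l(s_l(h),t_l(x))$ with all $|f_l|\le1$. We first check that every product has $\gamma_2\le1$.

On $\Pi$, each $f_l$ is evaluated only at $(0,0)$, $(1,0)$ and $(0,1)$. Every point of the unit disc is an average of two points of the unit circle, so by convexity we may assume these three values have modulus one. On the three arguments we then have
$$
f_l(s,t)=f_l(s,0)\cdot\frac{f_l(0,t)}{f_l(0,0)} .
$$
The product is therefore a unimodular function of $h$ times a unimodular function of $x$, as required.

It remains to write $\beta_\chi$ as a combination of products, with coefficients of total modulus at most $27^r$. If $r=0$, then $Q$ is a sum of functions of single blocks, and $\beta_\chi$ is itself a product.

Otherwise, choose an invertible $r\times r$ submatrix $M[I,J]$ across a cut. Let $K$ be the set of blocks meeting $I\cup J$, so $|K|\le2r$. Let $i$ and $j$ be coordinates in two different blocks outside $K$. Some cut separates $I\cup\{i\}$ from $J\cup\{j\}$. By maximality of $r$, the corresponding $(r+1)\times(r+1)$ submatrix is singular, so
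$$
M[i,j]=M[i,J]\;M[I,J]^{-1}\,M[I,j].
$$
Thus, on the coordinates outside $K$, the matrix $M$ is a block diagonal matrix plus a matrix of rank at most $r$.

Fix the values of the blocks in $K$. As a function of the remaining blocks, $\omega^Q$ is then a product of unimodular functions of single blocks, times a unimodular function of $2r$ linear forms. Expand the latter in characters of $\mathbb F_3^{2r}$. By Parseval and Cauchy–Schwarz, the coefficients have total modulus at most $3^r$. Each character factors over the blocks, and the law of block $l$ depends only on $(s_l(h),t_l(x))$. So the conditional expectation of $\omega^Q$ is a combination of products over the blocks outside $K$, of total weight at most $3^r$.

Finally, the blocks in $K$ have $36^{|K|}$ possible values. The probability of each value is $12^{-|K|}$ times a product of indicator functions of $(s_l(h),t_l(x))$, for $l\in K$. Summing over these values gives total weight at most $3^{|K|}\cdot3^r\le27^r$. ∎
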